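\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath,amsthm}
\usepackage{hyperref}
\usepackage{cite}
\usepackage{enumerate}

\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\avg}{avg}

\title{The Cost of a Gold Standard: Evaluating Clusterings and Biclusterings Takes $\Theta(k/\log k)$ Annotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
External evaluation measures compare a clustering or biclustering with a gold standard, and gold standards are expensive to produce. In this work we determine how much of one is needed. Suppose that the candidate and the gold standard have at most $k$ clusters each, and that an annotation reveals the classes of one object or of one object--feature pair. We show that $\Theta(k/\log k)$ annotations are necessary and sufficient to estimate MOCICE-BCubed F$_1$, BCubed F$_1$ and Clustering Error to any small fixed accuracy. This is far less than one annotation per cluster, and it does not depend on the size of the collection. The result is a case of a dichotomy for a broad family of measures that we call local. A local, copy-invariant measure on partitions either ignores whether a class is split among clusters, and then costs $O(1)$ annotations, or it costs $\Theta(k/\log k)$. The upper bound uses a uniform sample and extends to biclusterings with bounded overlap that cover a fixed fraction of the data matrix. The lower bound holds against adaptive annotation, for every measure that satisfies perfect match and copy invariance and is stable under small changes of the gold standard. For BCubed F$_1$ we also obtain the optimal dependence $\Theta(k/(\varepsilon\log k))$ on the accuracy, for small $\varepsilon\ge k^{-1/4}$.
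\end{abstract}

\section{Introduction}
\label{sec:intro}

A clustering algorithm organizes a collection of objects into groups. A biclustering algorithm also attaches to each group the features on which its members are alike. The output of either, called the \emph{candidate}, is commonly judged by an external evaluation measure, which scores it against a \emph{gold standard} prepared by human specialists. We speak of the \emph{clusters} of the candidate and of the \emph{classes} of the gold standard.

Many such measures exist, and the choice among them is guided by \emph{meta-evaluation conditions} \cite{Amigo,PM,Horta,Gosgens}. Rosales-M\'endez and Ram\'irez-Cruz \cite{RR} designed the measure MOCICE-BCubed F$_1$ around ten conditions of this kind. They closed by pointing to a different obstacle, namely the labour of annotating a gold standard by hand. The conditions describe the score against a complete gold standard, whereas in practice experts often annotate only a subset of the data \cite{Gosgens,vanStaden}. Scores computed on a subset can be badly biased, and they can rank algorithms in the wrong order \cite{Binette}.

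Two questions therefore arise. How many annotations are needed to learn the true score of a candidate? Could a better designed measure satisfy the same conditions at a lower cost? In this paper we answer both. Let $k$ bound the number of clusters and the number of classes.

\begin{itemize}
\item We call a measure \emph{local} if it could be estimated in a bounded number of steps by someone able to retrieve a random member of any cluster or class already encountered. MOCICE-BCubed F$_1$ and BCubed F$_1$ are local. So is Clustering Error, the complement of clustering accuracy, although it is defined by a global matching (Theorem~\ref{th:local}).
\item Every local measure can be estimated from $O(k/\log k)$ uniformly random annotations, with no retrieval (Theorem~\ref{th:upper}). At this budget most of the $k$ classes contain no annotated point. For biclusterings, the annotator examines one feature per sampled object and never lists a feature subspace.
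\item Every stable measure satisfying perfect match and copy invariance needs $\Omega(k/\log k)$ annotations, even if they are chosen adaptively (Theorem~\ref{th:lower}). For the three measures above, merely deciding which of two candidates is better is just as expensive (Corollary~\ref{cor:rank}).
\item On partitions, the only possible costs of a local, copy-invariant measure are $O(1)$ and $\Theta(k/\log k)$, and one identity decides between them (Theorem~\ref{th:main}). This is our main result. Theorem~\ref{th:bcubed} adds the dependence on the accuracy for BCubed F$_1$.
\end{itemize}

Section~\ref{sec:related_work} fixes the conditions, the measures and the annotation model, and reviews earlier results. Section~\ref{sec:ourProposal} presents our estimator and proves the upper and lower bounds. Section~\ref{sec:conclusion} gives our conclusions.

\section{Background and previous work}
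\label{sec:related_work}

Let $O$ be a set of objects and $F$ a set of features. The micro-objects transformation \cite{PM} replaces a bicluster $(\bar G,\mathring G)$ by the subset $\bar G\times\mathring G$ of $X=O\times F$. We call the elements of $X$ \emph{points}. Traditional clustering is the case $|F|=1$. We write $\mu(A)=|A|/|X|$, we write $\avg_{x\in A}$ for the average over $A$, and $\log$ is the natural logarithm.

An \emph{instance} consists of a finite set $X$ and two families $\cG$ (the clusters) and $\cC$ (the classes) of non-empty subsets of $X$, which carry distinct arbitrary names. Let $U_\cG$ and $U_\cC$ be their unions. Throughout, we fix an integer $\omega\ge1$ and consider only instances in which every point lies in at most $\omega$ clusters and at most $\omega$ classes, and $\mu(U_\cG),\mu(U_\cC)\ge1/\omega$. Constants may depend on $\omega$. For $\omega=1$ the instances are exactly the pairs of partitions. An \emph{evaluation measure} is a function $f(\cG,\cC)\in[0,1]$ that does not depend on the names of points, clusters or classes.

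We use three conditions, and we require them only for pairs of partitions. The first two keep their labels from \cite{RR}.

\begin{enumerate}
\item[A.5-] \textit{Perfect match} \cite{RR}: the optimum score is attained exactly when $\cG=\cC$.
\item[B.4-] \textit{Copy invariance} \cite{PM}: the union of $\ell$ copies of an instance, placed on disjoint sets of points, has the same score as the instance.
\item[C.1-] \textit{Stability}: for every $\varepsilon>0$ there is $\delta>0$ such that, in any instance, moving at most $\delta|X|$ points to other classes (old or new) changes the score by at most $\varepsilon$.
\end{enumerate}

Stability asks that the score survive a small proportion of annotation errors. A related robustness property is studied in \cite{DeWolfe}.

For partitions, let $\cG\wedge\cC$ be the partition into the non-empty sets $G\cap C$. We call $f$ \emph{blind} if
\begin{equation}\label{eq:blind}
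f(\cG,\cC)=f(\cG,\cG\wedge\cC)\quad\text{for all pairs of partitions.}
\end{equation}
A blind measure cannot tell a class that was split among several clusters from several unrelated classes. Purity and BCubed Precision are blind. A measure satisfying A.5 is not, as one sees by taking two singleton clusters and one class.

We now recall the measures of main interest. For points $x,y$, let $g(x,y)$ and $c(x,y)$ count the clusters and the classes containing both. For each cluster containing both, take its largest Jaccard coefficient $|G\cap C|/|G\cup C|$ with a class containing both. Let $\Phi(x,y)$ be the mean of these numbers, with $\Phi=0$ if $g$ or $c$ vanishes. Let $E_\cG(x)$ be the union of the clusters containing $x$, and define $E_\cC(x)$ likewise. MOCICE-BCubed F$_1$ \cite{RR} is the harmonic mean of
\begin{equation}\label{eq:mocice}
P=\avg_{x\in U_\cG}\ \avg_{y\in E_\cG(x)}\frac{\min(g,c)\,\Phi}{g}
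\quad\text{and}\quad
R=\avg_{x\in U_\cC}\ \avg_{y\in E_\cC(x)}\frac{\min(g,c)\,\Phi}{c}.
\end{equation}
Omitting $\Phi$ gives BCubed Precision, Recall and F$_1$ \cite{Bagga,Amigo}. Clustering Error \cite{PM} is
\begin{equation}\label{eq:ce}
CE=1-\frac{D_{max}}{|U_\cG\cup U_\cC|},
\end{equation}
where $D_{max}$ is the largest value of $\sum|G\cap C|$ over the pairs of a one-to-one matching of clusters with classes. On partitions, these three measures satisfy A.5 and B.4 directly from their definitions.

An \emph{annotation} of a point reveals the names of the classes that contain it. An evaluation procedure is given $X$ and $\cG$, has no other information about $\cC$, and may choose the points to be annotated adaptively and at random. The \emph{annotation cost} $Q_f(k,\varepsilon)$ is the least $q$ such that some procedure, using at most $q$ annotations, estimates $f(\cG,\cC)$ within $\varepsilon$ with probability at least $2/3$ on every instance with $|\cG|,|\cC|\le k$. No bound is placed on $|X|$.

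The usual practice is to compute the measure on the annotated points alone. With a uniform sample of size $o(k)$ this fails. In many copies of a fixed instance, almost every sampled point is alone in its copy, so the sample looks like a nearly perfect match whatever the true score is. Nayak et al.\ \cite{Nayak} estimate clustering scores from few labels using learned surrogate models, and assess their method experimentally. Binette et al.\ \cite{Binette} estimate BCubed and other measures from a sample of \emph{complete} classes, which requires the annotator to search the collection for all members of a class. Neither work determines the annotation cost.

The closest mathematical results concern estimation of the unseen. If the candidate consists of singletons, then BCubed Recall and $1-CE$ both equal $|\cC|/|X|$. Estimating this ratio is the distinct elements problem, which needs $\Theta(|X|/\log|X|)$ samples \cite{RRSS,VV,WYdistinct}. For these particular scores, the order of our lower bound at fixed accuracy is therefore already known. Similar logarithmic savings are known for entropy \cite{VV,WYentropy} and for the $L_1$ distance \cite{JHW}. Those quantities are sums of one term per symbol. Local measures may instead depend on how clusters and classes are linked through the contingency table, which has up to $k^2$ cells, and our lower bound assumes no formula for the measure. From this literature we take the method of moment matching, and the idea of Orlitsky, Suresh and Wu \cite{OSW} of extrapolating with signed weights whose bias is governed by Bessel or Laguerre functions.

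Our notion of locality is a restricted form of conditional sampling \cite{CFGM,CRS}. It is also an analogue of constant-time estimation in graphs of bounded degree, where the matching number is known to be estimable \cite{NO,CR}. Such algorithms have been simulated in random-order streams \cite{MMPS}. Matching size and component counts have been estimated from random edges and random vertices, respectively \cite{KMNT,KW}. We make no assumption on how many classes a cluster meets, or on the sizes of clusters and classes.

\section{Our proposal}
\label{sec:ourProposal}

We first imagine an evaluator who is much more powerful than ours, and then show how to imitate that evaluator with a uniform sample.

A \emph{group} is a cluster, a class, or the set $X$ itself. The \emph{card} of a point lists the names and kinds of the groups that contain it, so it has at most $b=2\omega+1$ entries. An \emph{explorer} with $r$ steps is a randomized algorithm of the following form. At step $s$ it chooses a non-empty collection $S_s$ of groups, which is either $\{X\}$ or consists of groups named on a single earlier card. It then receives the card of a uniformly random point $x_s$ of the union $A_s$ of these groups. After $r$ steps it outputs a number $Y\in[0,1]$. It has no other access to the instance.

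A measure $f$ is \emph{local} if, for every $\varepsilon>0$, some explorer satisfies $\E|Y-f(\cG,\cC)|\le\varepsilon$ on all instances. In particular, the number of steps depends neither on $k$ nor on $|X|$.

\begin{theorem}\label{th:local}
MOCICE-BCubed F$_1$, BCubed F$_1$ and CE are local.
\end{theorem}

\begin{proof}
Call a bounded quantity, depending on the instance and on some given cards, local if an explorer that starts with these cards can estimate it with arbitrarily small mean error, uniformly over instances and cards. A bounded quantity read from the cards is local. Locality is preserved by uniform limits and by two further operations:
\begin{enumerate}[(a)]
\item applying a continuous function on a compact box to boundedly many local quantities, where the cards may select the function from a finite list;
\item averaging a local quantity that depends on the card of $x$ over all $x$ in $X$, or in a union of groups named on a given card.
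\end{enumerate}
For (a), estimate each argument, clip it to the box and use uniform continuity. For (b), average the estimates at many independent draws.

For named groups, $\alpha(A,B)=|A\cap B|/|A|$ is local by (b). With $\alpha=\alpha(G,C)$ and $\beta=\alpha(C,G)$, the Jaccard coefficient is $\alpha\beta/(\alpha+\beta-\alpha\beta)$, which extends continuously to $[0,1]^2$. So the fractions in Eq.~\ref{eq:mocice} are local, and so are the inner averages. Each outer average is a quotient of two averages over $X$, with denominator at least $1/\omega$. Since the harmonic mean is continuous on $[0,1]^2$, the first two measures are local.

For CE it suffices to treat $D_{max}/|X|$. Let $V$ be the set of all clusters and classes. For $u\in[0,1]^V$ and an intersecting pair $G,C$, put
\[
z_{GC}(u)=1-\frac{u_G}{\alpha(G,C)}-\frac{u_C}{\alpha(C,G)} .
\]
With $z^+=\max(z,0)$, and with sums over intersecting pairs, we have
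\begin{equation}\label{eq:dual}
\frac{D_{max}}{|X|}=\min_{u\in[0,1]^V}\Big(\sum_{A\in V}\mu(A)u_A+\sum_{G,C}\mu(G\cap C)\,z_{GC}(u)^+\Big).
\end{equation}
Indeed, set $y_A=\mu(A)u_A$. The last summand is then $(\mu(G\cap C)-y_G-y_C)^+$, so the expression bounds the weight of every matching. By Egerv\'ary's theorem \cite{Schrijver}, there is $y\ge0$ with $y_G+y_C\ge\mu(G\cap C)$ for all pairs and $\sum_A y_A=D_{max}/|X|$. Its minimality forces $y_A\le\mu(A)$, which gives equality.

Fix $\delta\in(0,1)$ and let $H(z)=\int_0^{z^+}\min(1,v/\delta)\,dv$. This function is convex and continuously differentiable, and $z^+-\delta\le H(z)\le z^+$. Replacing $z^+$ by $H(z)$ in Eq.~\ref{eq:dual} gives the convex function
\[
\Psi(u)=\avg_{x\in X}\Big(\sum_{A\in V,\ A\ni x}u_A+\sum_{G\ni x,\ C\ni x}H(z_{GC}(u))\Big).
\]
We have $\sum_{A\in V}\mu(A)\le2\omega$ and $\sum_{G,C}\mu(G\cap C)\le\omega^2$. Raising the coordinates of a minimizer in Eq.~\ref{eq:dual} to at least $\delta$, we see that the minimum of $\Psi$ on $[\delta,1]^V$ is within $(2\omega+\omega^2)\delta$ of $D_{max}/|X|$.

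For the inner product $\sum_A\mu(A)u_Av_A$, the gradient of $\Psi$ at a cluster is
\begin{equation}\label{eq:grad}
(\nabla\Psi)_G=1-\sum_C H'(z_{GC})=1-\avg_{x\in G}\sum_{C\ni x}\frac{H'(z_{GC})}{\alpha(G,C)},
\end{equation}
and symmetrically at a class. On $[\delta,1]^V$, both $H(z_{GC})$ and $H'(z_{GC})$ vanish unless $\alpha(G,C)>\delta$ and $\alpha(C,G)>\delta$. Hence $H(z_{GC})$ and the last fraction in Eq.~\ref{eq:grad} extend to continuous functions of $(\alpha,\beta,u_G,u_C)\in[0,1]^2\times[\delta,1]^2$. Also $|(\nabla\Psi)_A|\le\omega/\delta$. So the box has diameter at most $\sqrt{2\omega}$, and the gradient has norm at most $\sqrt{2\omega}\,\omega/\delta$ on it.

Take $T=\lceil\delta^{-4}\rceil$ iterates of projected gradient descent, starting at $u\equiv1$, with step size $\delta/(\omega\sqrt T)$. By the standard bound \cite[Theorem~3.2]{Bubeck}, the value of $\Psi$ at their mean $\bar u$ exceeds the minimum by at most the product of the two bounds above divided by $\sqrt T$, which is at most $2\omega^2\delta$. The projection clips each coordinate to $[\delta,1]$. So Eq.~\ref{eq:grad}, (a) and (b) show by induction that each coordinate $u_A$ of each iterate is local, given a card naming $A$. Hence $\Psi(\bar u)$ is local. It converges uniformly to $D_{max}/|X|$ as $\delta\to0$.
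\end{proof}

The analysis of explorers rests on the fact that they rarely request a given small group. Put $\kappa=(b+1)^r$.

\begin{lemma}\label{lem:visit}
For every group $B$ and every $s\le r$, we have $\Pr(B\in S_s)\le\kappa\mu(B)$.
\end{lemma}

\begin{proof}
We show by induction that $\Pr(B\in S_s)\le(b+1)^{s-1}\mu(B)$. At any step where this holds,
\[
\Pr(x_s=x)\le\sum_{B\ni x}\frac{\Pr(B\in S_s)}{|B|}\le\frac{b(b+1)^{s-1}}{|X|}.
\]
The claim is trivial for the group $X$. Any other group in $S_s$ contains an earlier point, which has probability at most $\mu(B)\sum_{i<s}b(b+1)^{i-1}\le(b+1)^{s-1}\mu(B)$.
\end{proof}

\vspace{0.5cm}

We now describe our estimator. A request for $A_s$ can be answered from a uniform sample whenever the sample meets $A_s$. With far fewer than $k$ annotations, it will often fail to do so. We discard such runs and compensate by giving signed weights to the others. For a parameter $a\ge1$, define
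\[
w(N)=1-\sum_{i=0}^N\binom Ni\frac{2(-a)^i}{(i+2)!},\qquad
\Lambda(y)=\sum_{i\ge0}\frac{2(-y)^i}{i!\,(i+2)!},\qquad W=2e^a .
\]

\begin{lemma}\label{lem:weights}
We have $|\Lambda(y)|\le\min(1,2/y)$ for $y>0$. If $N$ is Poisson with mean $\tau$, then $\E\,w(N)=1-\Lambda(a\tau)$. Moreover, $w(0)=0$, and $|w(N)-1|\le W/(N+2)$ and $|w(N)|\le W$ for all $N\ge0$.
\end{lemma}

\begin{proof}
In terms of the Bessel function, $\Lambda(y)=2J_2(2\sqrt y)/y$. The first claim follows from $|J_2(z)|\le\min(1,z^2/8)$ for real $z$ \cite[\S10.14]{DLMF}. The second follows from $\E\binom Ni=\tau^i/i!$. By Kummer's transformation \cite[\S13.2]{DLMF},
\[
1-w(N)={}_1F_1(-N;3;a)=e^a\,{}_1F_1(N+3;3;-a)=e^a\,\E\,\Lambda(a\Gamma),
\]
where $\Gamma$ has the gamma distribution with shape $N+3$ and scale $1$, and the last equality is termwise integration. Since $\E\,\Gamma^{-1}=1/(N+2)$, we get $|1-w(N)|\le2e^a/(a(N+2))$. The remaining claims follow.
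\end{proof}

Given an explorer with $r$ steps and an integer $m\ge e^{4r}$, set $a=(\log m)/(4r)$ and proceed as follows.

\begin{enumerate}
\item Annotate $r$ independent \emph{batches} $\eta_1,\ldots,\eta_r$. Each consists of a Poisson number, with mean $m$, of independent uniform points of $X$. Since $\cG$ is known, this gives their cards.
\item A \emph{run} executes the explorer with fresh randomness. At step $s$, let $N_s$ count the points of $\eta_s$ in $A_s$, with multiplicity. If $N_s=0$, the run returns $Z=0$. Otherwise the request is answered with one of these $N_s$ points, chosen uniformly. A completed run returns $Z=Y\prod_{s}w(N_s)$.
\item Output the average $\hat\theta$ of $m$ runs on the same batches.
\end{enumerate}

\begin{theorem}\label{th:upper}
Let $\theta=\E\,Y$ be the mean output of an explorer with $r$ steps. There is a constant $K=K(r,\omega)$ such that, on every instance,
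\begin{equation}\label{eq:risk}
\sqrt{\E(\hat\theta-\theta)^2}\le K\Big(\sum_{B}\min\Big\{\mu(B),\frac1{m\log m}\Big\}+m^{-1/4}\Big),
\end{equation}
where $B$ ranges over the groups. In consequence, $Q_f(k,\varepsilon)=O(k/\log k)$ for every local measure $f$ and every fixed $\varepsilon>0$.
\end{theorem}

\begin{proof}
For a batch $\eta$ and a non-empty set $A$, let $N_A$ count the points of $\eta$ in $A$. Let $M_A(\eta)\in\mathbb R^X$ be $w(N_A)$ times the empirical distribution of these points, with $M_A=0$ if $N_A=0$. By Lemma~\ref{lem:weights}, $\|M_A\|_1\le W$ and
\begin{equation}\label{eq:kernel}
\E\,M_A=\big(1-\Lambda(am\mu(A))\big)\,\mu_A ,
\end{equation}
where $\mu_A$ is the uniform distribution on $A$.

\emph{Bias.} Once the internal randomness of the explorer is fixed, $A_s$ is a function of $x_1,\ldots,x_{s-1}$ and $Y$ is a function of $x_1,\ldots,x_r$. The mean of a run given the batches is then
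\begin{equation}\label{eq:run}
\sum_{x_1,\ldots,x_r}Y\prod_{s=1}^rM_{A_s}(\eta_s)(x_s).
\end{equation}
The batches are independent, so Eq.~\ref{eq:kernel} gives
\[
\E\,Z=\E\Big[Y\prod_{s=1}^r\big(1-\Lambda(am\mu(A_s))\big)\Big],
\]
where the right side refers to the true explorer. Each factor of the product lies in $[0,2]$. Since $\mu(A_s)\ge\mu(B)$ for $B\in S_s$, we also have $|\Lambda(am\mu(A_s))|\le\sum_{B\in S_s}\min\{1,2/(am\mu(B))\}$. Lemma~\ref{lem:visit} now yields
\begin{equation}\label{eq:bias}
|\E\,Z-\theta|\le2^r\,r\kappa\sum_B\min\Big\{\mu(B),\frac2{am}\Big\}.
\end{equation}

\emph{Dependence within one batch.} We claim that
\begin{equation}\label{eq:delta}
\Delta(A,A'):=\big\|\E[M_A\otimes M_{A'}]-\E M_A\otimes\E M_{A'}\big\|_1
\le\frac{32W^2\,\mu(A\cap A')}{m\,\mu(A)\,\mu(A')}.
\end{equation}
Let $\partial_xM_A$ be the change in $M_A$ when a point $x$ is added to the batch. It vanishes for $x\notin A$. For $x\in A$, the weight changes by at most $2W/(N_A+2)$, and the empirical distribution changes by at most $2/(N_A+1)$ in norm. Hence $\|\partial_xM_A\|_1\le4W/(N_A+1)$.

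We use the usual interpolation for Poisson covariances (see \cite{LP}). For $t\in[0,1]$, let $\zeta,\xi,\xi'$ be independent Poisson samples with mean sizes $tm$, $(1-t)m$ and $(1-t)m$. Then $\eta=\zeta+\xi$ and $\eta'=\zeta+\xi'$ are batches, independent for $t=0$ and equal for $t=1$. For a bounded function $\varphi$ of a Poisson variable $N$ with mean $\tau$, we have $\frac{d}{d\tau}\E\varphi(N)=\E[\varphi(N+1)-\varphi(N)]$. Applying this to the multiplicity of each point in $\zeta$, $\xi$ and $\xi'$ gives
\[
\frac d{dt}\,\E[M_A(\eta)\otimes M_{A'}(\eta')]=\frac m{|X|}\sum_{x\in A\cap A'}\E[\partial_xM_A(\eta)\otimes\partial_xM_{A'}(\eta')].
\]
Furthermore, $\E(N+1)^{-2}\le2\,\E[(N+1)^{-1}(N+2)^{-1}]\le2/\tau^2$. By the Cauchy--Schwarz inequality, each summand has norm at most $32W^2/(m^2\mu(A)\mu(A'))$. Integrating over $t$ proves Eq.~\ref{eq:delta}.

\emph{Variance.} Let $Z$ and $Z'$ be two different runs. By Eq.~\ref{eq:run}, $\E[ZZ']$ is obtained by summing $YY'$ against the successive kernels $\E[M_{A_s}\otimes M_{A'_s}]$ and averaging over the internal randomness of both runs. The quantity $(\E Z)^2$ is the same expression with the product kernels $\E M_{A_s}\otimes\E M_{A'_s}$.

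Write the difference as a telescoping sum. Its term $s$ has product kernels before step $s$, the difference of the two kernels at step $s$, and joint kernels afterwards. Each joint kernel has norm at most $W^2$. By Eq.~\ref{eq:kernel}, each product kernel is pointwise between $0$ and $4\le W^2$ times the kernel of two independent true explorers. Therefore
\[
|\mathrm{Cov}(Z,Z')|\le W^{2r-2}\sum_{s=1}^r\E\,\Delta(A_s,A'_s),
\]
where $A_s$ and $A'_s$ now come from independent true explorers. By Lemma~\ref{lem:visit},
\[
\E\,\frac{\mu(A_s\cap A'_s)}{\mu(A_s)\mu(A'_s)}
\le\E\sum_{B\in S_s,\ B'\in S'_s}\frac{\mu(B\cap B')}{\mu(B)\mu(B')}
\le\kappa^2\sum_{B,B'}\mu(B\cap B')\le\kappa^2b^2 .
\]
Since $|Z|\le W^r$, it follows that $\mathrm{Var}\,\hat\theta\le(1+32r\kappa^2b^2)W^{2r}/m$. Our choice of $a$ gives $W^{2r}=4^r\sqrt m$. Together with Eq.~\ref{eq:bias}, this proves Eq.~\ref{eq:risk}.

Finally, let $f$ be local and choose an explorer with $|\theta-f|\le\varepsilon/2$. There are at most $2k+1$ groups. If $m$ is a large constant multiple of $k/\log k$, the right side of Eq.~\ref{eq:risk} is at most $\varepsilon/10$, so $|\hat\theta-f|>\varepsilon$ has probability at most $1/25$. We give up if the batches contain more than $10rm$ points, which has probability at most $1/10$.
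\end{proof}

The sample does not depend on the candidate, so it can be annotated in advance. Eq.~\ref{eq:risk} also shows that many tiny classes do little harm if together they hold few points.

\vspace{0.5cm}

We turn to lower bounds, which we prove for all stable measures. These include the local ones.

\begin{lemma}\label{lem:stable}
Every local measure satisfies condition C.1 (Stability).
\end{lemma}

\begin{proof}
Take an explorer with mean error at most $\varepsilon/3$. Consider two pairs of partitions that differ only in the classes of the points of a set $T$, with $\mu(T)\le\delta$. For a group $B$ of the first instance, let $B'$ be the set with the same name in the second, empty if there is none.

Run the explorer on both instances with the same internal randomness. As long as both executions have drawn the same points, all outside $T$, they request sets $A,A'$ with the same names, and $A\setminus T=A'\setminus T$. The next draws can be coupled to give a common point outside $T$, except with probability
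\[
1-\frac{|A\setminus T|}{\max(|A|,|A'|)}\le\frac{|A\cap T|+|A'\cap T|}{|A|}\le\sum_{B\in S_s}\frac{|B\cap T|+|B'\cap T|}{|B|}.
\]
By Lemma~\ref{lem:visit}, the mean of the last sum is at most $2b\kappa\delta$. So the two scores differ by at most $2\varepsilon/3+2rb\kappa\delta$, which is at most $\varepsilon$ for small $\delta$.
\end{proof}

The next lemma hides the difference between items that are almost all linked and items that are almost all unlinked. Its interpolation nodes, placed at multiples of squares, are a device familiar from dual polynomials for the OR function \cite{Spalek,BT}.

\begin{lemma}\label{lem:families}
Fix $t\ge2$ and $\delta\in(0,1)$, and take $\ell$ items of each of $t$ colours. There are a constant $c=c(t,\delta)>0$ and random partitions $\cP_0,\cP_1$ of the items into \emph{families} such that, as $\ell\to\infty$:
\begin{enumerate}[(i)]
\item With probability $1-o(1)$, all but at most $\delta\ell$ items of each colour are singletons in $\cP_0$. With probability $1-o(1)$, all but at most $\delta\ell$ items of each colour lie in \emph{rainbow} families of $\cP_1$, that is, families with exactly one item of each colour.
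\item If a procedure adaptively inspects at most $c\ell/\log\ell$ items, and learns which inspected items share a family, then its output distributions under $\cP_0$ and $\cP_1$ are at total variation distance $o(1)$, uniformly over such procedures.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=\lceil15t/\delta\rceil$ and $L=\lceil2\log_2\ell\rceil$. Put $s_0=1$ and $s_j=Dj^2$ for $1\le j\le L$. The Lagrange weights $\lambda_j=\prod_{i\ne j}s_i/(s_i-s_j)$ satisfy
\begin{equation}\label{eq:lagrange}
\sum_{j=0}^L\lambda_j\,\pi(s_j)=\pi(0)\quad\text{for every polynomial $\pi$ of degree at most $L$.}
\end{equation}
For $j\ge1$,
\[
|\lambda_j|=\frac1{Dj^2-1}\prod_{\substack{1\le i\le L\\ i\ne j}}\frac{i^2}{|i^2-j^2|}
=\frac1{Dj^2-1}\cdot\frac{2\,(L!)^2}{(L-j)!\,(L+j)!}\le\frac4{Dj^2},
\]
so $\sum_{j\ge1}|\lambda_j|\le7/D$. Also $\lambda_0\ge D/(D-1)$, and $\sum_j\lambda_j=1$ gives $\sum_j|\lambda_j|\le1+14/D\le2$.

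We build two populations, indexed by $\sigma\in\{0,1\}$, from independent Poisson variables. For each $j$, there are two cases.
\begin{itemize}
\item If $\sigma=1$ and $\lambda_j>0$, or if $\sigma=0$ and $\lambda_j<0$, create a Poisson number, with mean $\ell|\lambda_j|/s_j$, of families having $s_j$ items of every colour.
\item Otherwise, for each colour, create a Poisson number, with the same mean, of families having $s_j$ items of that colour only.
\end{itemize}
The number of items of a colour has mean at most $(1+14/D)\ell$ and variance at most $2DL^2\ell$. So, with probability $1-o(1)$, every colour has at most $(1+15/D)\ell$ items, of which at least $\ell$ come from $j=0$.

Give the items independent uniform marks in $[0,1]$. In each colour keep the $\ell$ items with the smallest marks, numbered in that order. This defines $\cP_\sigma$. If a colour has too few items, let $\cP_\sigma$ consist of singletons. The families with $j=0$ are singletons for $\sigma=0$ and rainbow for $\sigma=1$. With probability $1-o(1)$, at most $15t\ell/D\le\delta\ell$ items are discarded, so at most $\delta\ell$ of these families are affected. This proves (i).

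The law of $\cP_\sigma$ is invariant under permutations of the items within each colour. We may thus assume that the procedure inspects the items of each colour in numerical order. Call an item \emph{visible} if its mark is at most $p=1/(4etDL)$, and choose $c$ so that $c\ell/\log\ell\le p\ell/2$. With probability $1-o(1)$, every colour has at least $\ell$ items and at least $p\ell/2$ visible ones, and then only visible items are inspected.

For $v\in\mathbb Z_{\ge0}^t\setminus\{0\}$, count the families with exactly $v_i$ visible items of colour $i$, for every $i$. These counts determine the visible part of the population up to its ordering, which is uniformly random. They are independent Poisson variables, say with means $\nu^\sigma_v$. So it suffices to prove that $\sum_v|\nu_v^1-\nu_v^0|=o(1)$.

Put $y_i=p(z_i-1)$. For a family with $n_i$ items of colour $i$, the visible counts have generating function $\prod_i(1+y_i)^{n_i}$. Hence, in multi-index notation,
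\begin{align*}
\sum_v(\nu^1_v-\nu^0_v)(z^v-1)
&=\ell\sum_j\frac{\lambda_j}{s_j}\Big(\prod_i(1+y_i)^{s_j}-1-\sum_i\big((1+y_i)^{s_j}-1\big)\Big)\\
&=\ell\sum_uy^u\sum_j\frac{\lambda_j}{s_j}\prod_i\binom{s_j}{u_i},
\end{align*}
where $u$ ranges over the vectors with at least two non-zero coordinates. For such $u$, the expression $s^{-1}\prod_i\binom s{u_i}$ is a polynomial in $s$ of degree $|u|-1$ that vanishes at $0$. By Eq.~\ref{eq:lagrange}, all terms with $|u|\le L+1$ disappear.

The coefficients of $y^u$, as a polynomial in $z$, have absolute sum $(2p)^{|u|}$. Moreover, $\sum_{|u|=n}\prod_i\binom{s_j}{u_i}\le\binom{ts_j}n\le(etDL^2/n)^n$. Therefore
\[
\sum_v|\nu^1_v-\nu^0_v|\le2\ell\sum_{n>L}\Big(\frac{L}{2n}\Big)^n\le2\ell\,2^{-L}\le\frac2\ell ,
\]
which proves (ii).
\end{proof}

\begin{theorem}\label{th:lower}
Let $f$ satisfy conditions B.4 and C.1, and suppose that $f$ is not blind, as is the case if it satisfies A.5. Then $Q_f(k,\varepsilon_0)=\Omega(k/\log k)$ for some $\varepsilon_0>0$, already on pairs of partitions.
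\end{theorem}

\begin{proof}
Choose partitions $\cG,\cC$ of a set $X_0$ that violate Eq.~\ref{eq:blind}, and define $\varepsilon_0$ by $5\varepsilon_0=|f(\cG,\cC)-f(\cG,\cG\wedge\cC)|$. Then $t=|\cG|\ge2$. Let $\delta\in(0,1)$ correspond to $\varepsilon_0$ in C.1, and let $\ell=\lfloor k/|X_0|\rfloor$.

The candidate consists of $\ell$ copies of $\cG$. It has at most $k$ points, so every partition of them has at most $k$ parts. Regard its clusters as items, coloured by the cluster of $\cG$ that they copy. The partition $\cP_\sigma$ of Lemma~\ref{lem:families} defines a gold standard: two points share a class when their clusters share a family and their originals in $X_0$ share a class of $\cC$.

If all families are singletons, the instance consists of $\ell$ copies of $(\cG,\cG\wedge\cC)$. If all are rainbow, it is isomorphic to $\ell$ copies of $(\cG,\cC)$. By (i), with probability $1-o(1)$ we reach the first situation from $\cP_0$, and the second from $\cP_1$, by regrouping at most $\delta\ell$ items of each colour. For $\cP_1$ this uses the fact that equally many items of each colour lie outside the rainbow families. The regrouping changes the classes of at most a fraction $\delta$ of the points. By B.4 and C.1, the score is then within $\varepsilon_0$ of $f(\cG,\cG\wedge\cC)$ for $\sigma=0$, and within $\varepsilon_0$ of $f(\cG,\cC)$ for $\sigma=1$.

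An estimate with accuracy $\varepsilon_0$ thus identifies $\sigma$ with probability at least $2/3-o(1)$. Give the families distinct, uniformly random tags from $\{1,\ldots,t\ell\}$, and name each class by its family tag and its original class. Then an annotation can be simulated by inspecting one item. By (ii), more than $c\ell/\log\ell$ annotations are needed for large $k$.
\end{proof}

One often wants only to rank candidates. The following example shows that this is no cheaper. Let $\cG_1$ consist of nine clusters of six points, and let $\cG_2$ consist of the $54$ singletons. In each cluster of $\cG_1$, let the first three points form a class of $\cC$. Let the nine fourth points form another class, and likewise the fifth points and the sixth points. Table~\ref{tab:rank} shows that cutting the classes along $\cG_1$ reverses the ranking.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
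&Gold standard $\cC$&Gold standard $\cG_1\wedge\cC$\\
\hline
$1-CE$&\textbf{0.500}~~0.222&0.500~~\textbf{0.667}\\
\hline
BCubed F$_1$&\textbf{0.417}~~0.364&0.500~~\textbf{0.800}\\
\hline
MOCICE-BCubed F$_1$&\textbf{0.173}~~0.097&0.196~~\textbf{0.606}\\
\hline
\end{tabular}
\caption{Scores of $\cG_1$ and $\cG_2$, with the better one in bold.}
\label{tab:rank}
\end{table}

\begin{corollary}\label{cor:rank}
For each measure in Table~\ref{tab:rank}, deciding with probability $2/3$ which of two given candidates scores better requires $\Omega(k/\log k)$ annotations, even if their scores are promised to differ by at least $0.05$.
\end{corollary}

\begin{proof}
The measures are stable by Theorem~\ref{th:local} and Lemma~\ref{lem:stable}. Build the gold standards of the previous proof from $(\cG_1,\cC)$, and take as candidates $\ell$ copies of $\cG_1$ and $\ell$ copies of $\cG_2$. Since $\cG_2$ refines $\cG_1$, the regrouping argument applies to both. All margins in the table exceed $0.053$. So, for small $\delta$ and with probability $1-o(1)$, the promise holds and the winner determines $\sigma$. Now apply Lemma~\ref{lem:families}(ii).
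\end{proof}

\vspace{0.5cm}

We can now prove our main result.

\begin{theorem}\label{th:main}
Let $f$ be a local measure that satisfies condition B.4 (Copy invariance).
\begin{enumerate}[(a)]
\item If $f$ is blind, then on pairs of partitions $Q_f(k,\varepsilon)=O(1)$ for every fixed $\varepsilon>0$.
\item Otherwise, $Q_f(k,\varepsilon)=\Theta(k/\log k)$ for every sufficiently small fixed $\varepsilon>0$.
\end{enumerate}
In particular, (b) holds for MOCICE-BCubed F$_1$, BCubed F$_1$ and CE, for every $\omega\ge1$.
\end{theorem}

\begin{proof}
For (a), take an explorer with mean error at most $\varepsilon/3$ and execute it on $(\cG,\cG\wedge\cC)$, naming each set $G\cap C$ by the pair of names. The groups on a card are nested, as $G\cap C\subseteq G\subseteq X$, so every request is for a single group. A request for $X$ or for a cluster is answered by drawing a point from this known set and annotating it. A request for $G\cap C$ costs nothing, because all its points have the same card, which has already been seen. So $r$ annotations suffice. By Eq.~\ref{eq:blind} and Markov's inequality, the output is within $\varepsilon$ of $f(\cG,\cC)$ with probability at least $2/3$.

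In (b), the upper bound is Theorem~\ref{th:upper}. The lower bound follows from Lemma~\ref{lem:stable} and Theorem~\ref{th:lower}, since pairs of partitions are instances for every $\omega$. The three named measures are local by Theorem~\ref{th:local}, and they satisfy A.5 and B.4.
\end{proof}

For BCubed F$_1$, the same tools also give the dependence on the accuracy.

\begin{theorem}\label{th:bcubed}
Let $f$ be BCubed F$_1$ on pairs of partitions. For large $k$ and $k^{-1/4}\le\varepsilon\le1/1800$,
\[
Q_f(k,\varepsilon)=\Theta\Big(\frac{k}{\varepsilon\log k}\Big),
\]
with absolute constants.
\end{theorem}

\begin{proof}
Precision is exactly the mean output of the explorer that draws $x$ from $X$, draws $y$ from the cluster of $x$, and reports whether they share a class. Recall is symmetric. Apply Eq.~\ref{eq:risk} with $r=2$, taking $m$ to be a large constant multiple of $k/(\varepsilon\log k)$. Since $k\varepsilon^3/\log k$ is bounded below, both terms are small multiples of $\varepsilon$. Clip the two estimates to $[0,1]$. The harmonic mean is $2$-Lipschitz in each argument, so the upper bound follows as in Theorem~\ref{th:upper}.

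For the lower bound, let $\ell=\lfloor(k-2)/2\rfloor$ and $h=\lfloor1/(30\varepsilon)\rfloor\ge60$. Use Lemma~\ref{lem:families} with $t=2$ and $\delta=0.1$. The candidate has two clusters of $h\ell$ points. Place the $\ell$ items of colour $i$ at distinct, uniformly random points of cluster $i$. The classes are the families of $\cP_\sigma$, named by random tags, together with one class for the remaining points of each cluster.

Precision lies between $P_0=(1-1/h)^2$ and $P_0+1/h^2$. By (i), with probability $1-o(1)$, Recall is at least $1-0.1/h$ for $\sigma=0$ and at most $1-0.45/h$ for $\sigma=1$. On $[0.9,1]^2$, the partial derivatives of the harmonic mean lie in $[1/3,1]$. So the two ranges of F$_1$ are separated by at least
\[
\frac{0.35}{3h}-\frac1{h^2}\ge\frac{0.1}h\ge3\varepsilon .
\]

Consider a procedure with accuracy $\varepsilon$ that makes at most $q$ annotations. We may assume $q\le h\ell/2$, since otherwise there is nothing to prove. Each newly annotated point is then an item with conditional probability at most $2/h$. So, with probability at least $0.9$, at most $20q/h$ items are met. If we stop the procedure before it exceeds this number, it still identifies $\sigma$ with probability at least $2/3-0.1-o(1)>0.55$. By (ii), $20q/h>c\ell/\log\ell$, which is the required bound.
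\end{proof}

None of the hypotheses can simply be dropped, as three measures on partitions show.
\begin{itemize}
\item Rand's index, with pairs drawn with replacement, is local and satisfies A.5, and it costs $O(1)$ annotations. It fails B.4.
\item The measure $2\sum\mu(G\cap C)^2/(\sum\mu(G)^2+\sum\mu(C)^2)$ satisfies A.5 and B.4, and it costs only $O(\sqrt k)$, so it fails C.1. Indeed, $\sum\mu(G)^2$ is known, and $\sum\mu(C)^2$ can be estimated with small relative error from $O(\sqrt k)$ samples by counting collisions \cite{GR}. The ratio $\sum\mu(G\cap C)^2/\sum\mu(G)^2$ is the probability that a random ordered pair of points sharing a cluster also shares a class.
\item The measure E4SC \cite{Gunnemann} satisfies A.5 and B.4, but it is not local. It is the harmonic mean of two unweighted averages of best-match F$_1$ scores, one over clusters and one over classes. For $\cG=\cC=\{X\}$, moving one unknown point into its own class lowers it from $1$ to about $2/3$. So it needs $\Omega(|X|)$ annotations even for $k=2$.
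\end{itemize}

\section{Conclusions}
\label{sec:conclusion}

We have determined, on partitions, the annotation cost of every local, copy-invariant evaluation measure. It is bounded if the measure ignores the splitting of classes, and it is $\Theta(k/\log k)$ otherwise. The second case includes MOCICE-BCubed F$_1$, BCubed F$_1$ and Clustering Error, for which the same rate holds on biclusterings with bounded overlap and non-vanishing coverage. A complete gold standard is thus unnecessary, and so is even one example of each class. On the other hand, neither adaptive annotation nor a new measure can improve the rate while perfect match, copy invariance and stability are retained.

Several questions remain for future work. The constants in Theorem~\ref{th:upper} grow exponentially with the number of steps of the explorer, so for Clustering Error we have established the rate in $k$ but not a practical estimator. Its optimal dependence on $\varepsilon$ is open. The dichotomy does not cover measures that fail copy invariance, such as the adjusted Rand index and normalized mutual information. Finally, it would be useful to know how the cost grows with $\omega$, since biclusterings of high-dimensional data may cover only a small part of the matrix.

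\end{document}
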